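# The critical correlation for improving on weighted ℓ₁ optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimally weighted ℓ₁ minimization uses only the marginal densities of a sparse source. We show that, with Gaussian measurements and unknown amplitudes, no convex regularizer does better until the correlations in the support exceed a critical strength. For Markov supports with non-negative correlations we find this strength exactly, and we determine the gain beyond it up to a constant factor.

## I. Introduction

Compressed sensing reconstructs a sparse source from fewer measurements than it has components. The more that is known about the source, the fewer measurements should be needed. This paper asks how much of that knowledge a convex program can use.

A source $x^0\in\mathbb R^N$ is observed as $y=Ax^0$, where $A$ is an $M\times N$ matrix of independent standard normal entries. The estimate is a solution of
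$$
\min_x f(x)\quad\text{subject to}\quad Ax=y. \tag{1}
$$
If $f$ is the ℓ₁ norm and a fraction $\rho$ of the components are non-zero, reconstruction has a sharp threshold at $M=N\alpha(\rho)$ [1].

Tanaka and Raymond [2] considered independent components that are non-zero with known probabilities $\rho_i$. Using the replica method, they found the best weighted ℓ₁ (w-ℓ₁) norm and its threshold $\sum_i\alpha(\rho_i)$. Rigorous analyses of weighted norms appear in [3]–[5]. The additive form of the threshold led Tanaka and Raymond to suggest that $\alpha(\rho)$ is a fundamental measure of information. They left correlated components as an open problem.

Correlations are usually exploited through penalties that couple components, such as group norms [6], pairwise maxima [7] and extensions of submodular functions [8]. Less is known about the limits of all penalties at once. Celentano and Montanari [9] bound the error of permutation-invariant convex penalties under a width condition, and [10] studies convex regularization for rotationally invariant designs. A permutation-invariant penalty cannot see which components are neighbors. Traonmilin, Gribonval and Vaiter [11] optimize over convex regularizers, with criteria based on restricted isometry. These works do not give the threshold for a correlated support.

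One might expect any known correlation to lower the threshold a little. This is false. Suppose the support is a stationary Markov chain with density $\rho$ and neighbor correlation $\lambda\ge0$. We find an explicit $\lambda_c(\rho)>0$ such that $N\alpha(\rho)$ remains the best threshold of every convex program exactly when $\lambda\le\lambda_c$. At $\rho=0.1$, the neighbor of a non-zero component may be non-zero with probability as high as $0.28$, and no convex regularizer benefits from knowing this.

## II. Problem

### A. Reconstruction with a known support distribution

A *regularizer* is a proper, lower semicontinuous convex function $f:\mathbb R^N\to\mathbb R\cup\{\infty\}$. It may depend on the distribution of the source, but not on $A$ or on the realized source. It *reconstructs* $x^0$ if $x^0$ is the unique solution of (1). We take $M<N$ and let $N\to\infty$.

The support $s\in\{0,1\}^N$ is random, with densities $\rho_i=\mathbb P(s_i=1)\in[\kappa,1-\kappa]$ for a fixed $\kappa>0$. As in [2], the observer does not know the distribution of the non-zero values. The guarantee for w-ℓ₁ minimization holds whatever these values are, so we measure a regularizer by
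$$
P_e(f)=\mathbb E_s\sup_{x:\ \operatorname{supp}x=s}\mathbb P_A(f\text{ does not reconstruct }x).
$$
We also prove converses for independent amplitudes whose distribution is known.

Throughout, $g$ is a standard normal vector independent of the source, and
$$
\alpha(\rho)=\min_{w\ge0}\big\{\rho(1+w^2)+(1-\rho)\mathbb E(|g_1|-w)_+^2\big\}. \tag{2}
$$
The minimizer at $\rho=\rho_i$ is the optimal weight $w_i$ of [2]. With $z_i=\rho_i/(1-\rho_i)$, it is determined by $\mathbb E(|g_i|-w_i)_+=w_iz_i$. An equivalent form is
$$
\mathbb P(s_i=0)\;\mathbb E\max\Big(1,\frac{|g_i|}{w_i}\Big)=1. \tag{3}
$$
The critical correlation is given by the two-site version of (3). Define
$$
K_i=\mathbb E\max\Big(1,\frac{|g_{i-1}|}{w_{i-1}},\frac{|g_i|}{w_i}\Big),\qquad
\Delta_i=\big(K_i\,\mathbb P(s_{i-1}=s_i=0)-1\big)_+ .
$$
We call a Markov chain $s_1,\dots,s_N$ *regular* if, for every $i$, the pair $(s_{i-1},s_i)$ has non-negative covariance and takes each of its four values with probability at least $\kappa$. The chain need not be homogeneous.

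We prove three results.

1. For independent blocks, the best threshold of any regularizer is an additive information measure. For independent sparse components it equals $\sum_i\alpha(\rho_i)$ (Theorem 1).
2. For a regular Markov support, the best threshold lies below $\sum_i\alpha(\rho_i)$ by an amount of order $\sum_i\Delta_i^2$, up to $o(N)$. This is the main result (Theorem 2).
3. Sufficiently weak dependence, of either sign and on any graph, gives no improvement (Theorem 3).

Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $\kappa$.

## III. Analysis for convex minimization

### A. Overview

For $f(x)<\infty$, let $D$ be the cone generated by $\{x'-x:f(x')\le f(x)\}$, and let $D^\circ$ be its polar. The statistical dimension of $D$ is
$$
d(f,x)=\mathbb E_g\operatorname{dist}^2(g,D^\circ)\le\mathbb E_g\operatorname{dist}^2(g,\partial f(x)). \tag{4}
$$
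We use Theorem II of [12]. Put $a_\eta=\sqrt{8\log(4/\eta)}$. The probability of reconstructing $x$ is at most $\eta$ if $M\le d(f,x)-a_\eta\sqrt N$, and at least $1-\eta$ if $M\ge d(f,x)+a_\eta\sqrt N$.

For any vectors $k$ and $V$,
$$
\|g-k\|^2\ge\Phi(V)-2\langle k,V\rangle,\qquad \Phi(V):=2\langle g,V\rangle-\|V\|^2. \tag{5}
$$
We therefore look for a direction $V$ along which no convex function increases on average. The candidate is the residual of the w-ℓ₁ norm,
$$
V_i=\begin{cases}g_i-w_i\operatorname{sgn}x_i,&x_i\ne0,\\ \operatorname{sgn}(g_i)(|g_i|-w_i)_+,&x_i=0.\end{cases} \tag{6}
$$
By (2) and (3), $\mathbb E\|V\|^2=\mathbb E\Phi(V)=\sum_i\alpha(\rho_i)$. This direction creates components off the support and shrinks those on it. The main work is to balance these two effects when the support is correlated.

### B. A converse for all regularizers

The first lemma combines concentration with the convex order, in the spirit of [13].

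**Lemma 1.** Fix $0<\varepsilon<1$ and $\delta>0$. Let a square-integrable $X\in\mathbb R^N$, together with any auxiliary variables, be independent of $g$. Let $V$ be a function of all these variables and $g$, with $\mathbb E\|V\|^2=O(N)$. Suppose that $\mathbb E_g\Phi(V)\ge L$ with probability at least $1-\varepsilon$, and that every convex 1-Lipschitz function $h$ satisfies
$$
\operatorname{Var}h(X)\le\varepsilon^3\delta^2N,\qquad \mathbb Eh(X+\delta V)\le\mathbb Eh(X)+\varepsilon\delta\sqrt N. \tag{7}
$$
If $M\le L-11\sqrt\varepsilon N$, then every regularizer reconstructs $X$ with probability at most $3\sqrt\varepsilon+o(1)$, uniformly in the regularizer.

*Proof.* Choose $t\le\infty$ with $\mathbb P(f(X)\le t)\ge\varepsilon$ and $\mathbb P(f(X)<t)\le\varepsilon$. Let $h$ be the distance to $\{f\le t\}$. Since $h(X)$ vanishes with probability at least $\varepsilon$, we have $\varepsilon(\mathbb Eh(X))^2\le\operatorname{Var}h(X)$. Thus (7) gives $\mathbb Eh(X+\delta V)\le2\varepsilon\delta\sqrt N$.

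Reconstruction fails when $f(X)=\infty$. On the event $\mathcal E=\{t\le f(X)<\infty\}$, let $k$ be the projection of $g$ on $D^\circ$. Then $\|k\|\le\|g\|$, and $\langle k,x'-X\rangle\le0$ whenever $f(x')\le t$. Hence
$$
\delta\langle k,V\rangle\le\|g\|\,h(X+\delta V).
$$
The event $\|g\|>2\sqrt N$ is exponentially rare, and on it we use $\langle k,V\rangle\le\|g\|\|V\|$. It follows that $\mathbb E[\langle k,V\rangle_+;\mathcal E]\le5\varepsilon N$ for large $N$.

By Markov's inequality and (5), $d(f,X)\ge L-10\sqrt\varepsilon N$ on $\mathcal E$, outside an event of probability $\sqrt\varepsilon+\varepsilon$. Now apply [12]. ∎

### C. An information measure

For a square-integrable $X\in\mathbb R^n$, define
$$
I(X)=\inf_f\mathbb E\operatorname{dist}^2(g,\partial f(X)),
$$
where $f$ ranges over regularizers. For fixed $f$, the expectation is the small-noise risk of proximal denoising [14].

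Two properties follow from the definition. First, conditioning cannot increase $I$ on average. Second, $I$ is additive over independent blocks. For the upper bound, add the regularizers. For the lower bound, note that each block of a subgradient is a subgradient of the function obtained by freezing the other blocks.

Let $\mathcal W$ be the set of random vectors $\mathbb E[X'\mid X,g]-X$, where $X'$ has the distribution of $X$ and is coupled to $(X,g)$ arbitrarily.

**Lemma 2.** There are a regularizer $f$ and a function $k=k(X,g)\in\partial f(X)$ with $I(X)=\mathbb E\|g-k\|^2$ and $\mathbb E\|k\|^2\le n$. Moreover,
$$
I(X)=\sup\{\mathbb E\Phi(V):\ \delta V\in\mathcal W\text{ for some }\delta>0\}.
$$

*Proof.* Work in the Hilbert space of square-integrable $\mathbb R^n$-valued functions of $(X,g)$. The set $\mathcal W$ is convex and contains $0$. A vector $k$ lies in its polar cone exactly when $\mathbb E\langle k,X'\rangle\le\mathbb E\langle k,X\rangle$ for every $X'$. This says that $(X,k)$ is an optimal coupling for quadratic cost.

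By the Knott–Smith criterion [15, Theorem 2.12], a coupling with finite second moments is optimal exactly when $k\in\partial f(X)$ almost surely for some regularizer $f$. So $I(X)$ is the squared distance from $g$ to the polar cone. Both claims follow by decomposing $g$ into its projections on this cone and on the closed cone generated by $\mathcal W$. ∎

**Lemma 3.** Fix $\varepsilon>0$ and a finite list of distributions with finite second moments. There is $\eta>0$ with the following property. Let $\tilde X\in\mathbb R^N$ consist of constants and of independent blocks with distributions from the list. Let $X$ be any random vector with $\|X-\tilde X\|\le\eta\sqrt N$. If $M\le I(\tilde X)-\varepsilon N$, then every regularizer reconstructs $X$ with probability at most $\varepsilon+o(1)$, uniformly.

*Proof.* For each distribution in the list, choose a nearly optimal $V$ in Lemma 2. Since $\mathcal W$ is convex and contains $0$, one $\delta$ serves for all of them. Concatenate these vectors, with $V=0$ on the constants. Jensen's inequality, applied block by block, gives $\mathbb Eh(\tilde X+\delta V)\le\mathbb Eh(\tilde X)$. The law of large numbers controls $\mathbb E_g\Phi(V)$.

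Suppose first that the blocks have norm at most $R$. Let $\tilde X^{(b)}$ be $\tilde X$ with block $b$ resampled. The Efron–Stein inequality and convexity give
$$
\operatorname{Var}h(\tilde X)\le\sum_b\mathbb E\big(h(\tilde X)-h(\tilde X^{(b)})\big)_+^2\le4R^2. \tag{8}
$$
For unbounded blocks, truncation gives $\operatorname{Var}h(\tilde X)=o(N)$, uniformly in $h$.

Replacing $\tilde X$ by $X$ changes each mean and standard deviation in (7) by at most $\eta\sqrt N$. Lemma 1 therefore applies, with an arbitrarily small tolerance, once $\eta$ is small enough. ∎

### D. Decomposition into intervals

We next write the off-support part of $V$ as a sum over intervals, with as much overlap between neighbors as possible.

Let $U_1,\dots,U_n$ be independent and non-negative, with means $z_i$. Assume that each tail $G_i(t)=\mathbb P(U_i>t)$ is positive and log-concave on $[0,\infty)$. For $2\le i\le n$ put
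$$
o_i=\mathbb E\min(U_{i-1},U_i),\qquad r_i=o_i/z_{i-1},
$$
and set $o_1=r_{n+1}=0$.

**Lemma 4.** There are non-negative functions $b_B(U_1,\dots,U_n)$, indexed by the intervals $B\subset\{1,\dots,n\}$, such that
$$
\sum_{B\ni i}b_B=U_i,\qquad \mathbb Eb_{[i,j]}=(z_i-o_i)\,r_{i+1}\cdots r_j\,(1-r_{j+1}). \tag{9}
$$

*Proof.* Let $E\subset[0,\infty)$ be a fixed finite union of intervals, and let $W$ be the length of $E\cap[0,U_j]$. We first show that
$$
\mathbb E\min(W,U_{j+1})\ge r_{j+1}\mathbb EW. \tag{10}
$$
Put $t(y)=\inf\{t:|E\cap[0,t]|>y\}$, so that $\mathbb P(W>y)=G_j(t(y))$. The difference $t(y)-y$ is non-negative and non-decreasing. By log-concavity, $R(y)=G_j(t(y))/G_j(y)$ is non-increasing, where $G_j(\infty)=0$. Chebyshev's association inequality for the measure $G_j(y)\,dy$ gives
$$
\int RG_jG_{j+1}\ \ge\ \frac{\int RG_j\,\int G_jG_{j+1}}{\int G_j},
$$
which is (10).

For each $j$ we now construct a partition $E_1^j,\dots,E_j^j$ of $[0,\infty)$. It depends only on $U_1,\dots,U_{j-1}$ and auxiliary randomness. Write $W_i^j=|E_i^j\cap[0,U_j]|$, and start with $E_1^1=[0,\infty)$.

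Given the $j$-th partition, the set function
$$
\varphi(J)=\mathbb E\min\Big(\sum_{i\in J}W_i^j,\ U_{j+1}\Big),\qquad J\subset\{1,\dots,j\},
$$
is submodular. By (10), $\varphi(J)\ge r_{j+1}\sum_{i\in J}\mathbb EW_i^j$, with equality for the full set. Thus $(r_{j+1}\mathbb EW_i^j)_i$ lies in the base polytope of $\varphi$. By Edmonds' theorem [16], it is a convex combination of the vectors of increments of $\varphi$ along orderings of $\{1,\dots,j\}$. Random priority orders are used in a similar way in auction theory [17].

Draw an independent ordering with these convex weights. In that order, lay intervals $E_i^{j+1}$ of lengths $W_i^j$ end to end, filling $[0,U_j]$. Put $E_{j+1}^{j+1}=(U_j,\infty)$. Then, for $i\le j$,
$$
W_i^{j+1}\le W_i^j,\qquad \mathbb EW_i^{j+1}=r_{j+1}\mathbb EW_i^j,\qquad \mathbb EW_{j+1}^{j+1}=z_{j+1}-o_{j+1}.
$$
Take $b_{[i,j]}=W_i^j-W_i^{j+1}$, with $W_i^{n+1}=0$, and average over the auxiliary randomness. ∎

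### E. A least favorable source

Suppose in addition that each $U_i$ is a square-integrable function of $|g_i|$. Let $V^U$ be the vector (6) with its off-support entries replaced by $\operatorname{sgn}(g_i)w_iU_i$. The choice $U_i=(|g_i|-w_i)_+/w_i$ returns (6).

**Lemma 5.** Let $s_1,\dots,s_n$ be a Markov chain with densities $\rho_i$ and
$$
(1-\rho_{i-1})(1-\rho_i)\le\mathbb P(s_{i-1}=s_i=0)\le\frac1{1+\mathbb E\max(U_{i-1},U_i)}\qquad(2\le i\le n). \tag{11}
$$
For every $\varepsilon>0$ there is a bounded random vector $X$ with support $s$ and $I(X)\ge\mathbb E\Phi(V^U)-\varepsilon$.

*Proof.* Each transition matrix is a convex combination of the two matrices that give equality in (11). The chain is therefore a mixture of chains made of independent stretches, each with equality on the right of (11). The quantity $\mathbb E\Phi(V^U)$ is a sum of terms that depend only on the marginals. By conditioning and additivity of $I$, it suffices to treat equality on the right at every edge.

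*Step 1: hidden labels.* Put
$$
u_i=\frac1{1+(1-\rho_{i-1})(z_i-o_i)},\qquad p_i=1-u_i=(1-\rho_{i-1})u_i(z_i-o_i). \tag{12}
$$
Generate labels $\omega_i\in\{0,\mathsf H,\mathsf S,\mathsf C\}$ from left to right. The first label is $\mathsf S$ with probability $\rho_1$, and $0$ otherwise. For $i\ge2$, the label is $\mathsf H$ with probability $p_i$, regardless of the past. If it is not $\mathsf H$, there are two cases.

- If $\omega_{i-1}=0$, then $\omega_i=0$.
- If $\omega_{i-1}\ne0$, then $\omega_i$ is $\mathsf C$, $\mathsf S$ or $0$, with probabilities $r_i$, $(1-r_i)\rho_i$ and $(1-r_i)(1-\rho_i)$.

The indicators $s_i=1\{\omega_i\ne0\}$ form a Markov chain. If $s_{i-1}$ has density $\rho_{i-1}$, then
$$
\mathbb P(s_{i-1}=s_i=0)=(1-\rho_{i-1})u_i=\frac1{1+z_{i-1}+z_i-o_i},
$$
$$
\mathbb P(s_i=0)=\frac{1+(z_{i-1}-o_i)(1-\rho_i)}{1+z_{i-1}+z_i-o_i}=1-\rho_i.
$$
By induction, this is the required chain.

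*Step 2: amplitudes.* A *piece* is a site labeled $\mathsf H$ or $\mathsf S$, together with the maximal run of labels $\mathsf C$ that follows it. The pieces partition the support. Let $a(i)$ be the last site labeled $\mathsf H$ at or before $i$, or $1$ if there is none.

A piece starting at $i$ has *rank* $R=n(n-a(i))+i$. Ranks thus decrease when a label $\mathsf H$ is crossed from left to right, and otherwise increase. For a small $\eta>0$, the sites $l$ of a piece of rank $R$ receive the values
$$
X_l=\eta^Rw_l\sigma_l(1+\eta\zeta_l).
$$
The signs $\sigma_l$ are uniform, the $\zeta_l$ are uniform on $[0,1]$, and all are independent. Let $X^{<R}$ be $X$ with every piece of rank at least $R$ set to zero.

We also give a rank to every interval $B=[i,j]$ of zeros, maximal or not. It is $n(n-a)+i$, where $a=a(i)$ if $i=1$ or $s_{i-1}=1$, and $a=i$ otherwise.

Apply Lemma 4 to each maximal run of zeros. For a piece put $v_B=(w_l\sigma_l)_{l\in B}$, and for an interval of zeros put $v_B=(w_l\operatorname{sgn}g_l)_{l\in B}$. Extend both by zero. Then
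$$
V^U=(s_ig_i)_i+\sum_{B\text{ of zeros}}b_Bv_B-\sum_{B\text{ a piece}}v_B. \tag{13}
$$

*Step 3: balance.* The *tag* of an interval $B$ of rank $R$ is $(B,R,v_B,X^{<R})$. We claim that the two measures
$$
\mathbb E\sum_{B\text{ of zeros}}b_B\,\delta_{\text{tag}}\qquad\text{and}\qquad\mathbb E\sum_{B\text{ a piece}}\delta_{\text{tag}} \tag{14}
$$
are equal.

In both measures the signs in $v_B$ are uniform. The variables $\sigma$ and $\zeta$ in $X^{<R}$ also have the same distribution. So only the labels need to be compared, and $b_B$ may be replaced by $\mathbb E[b_B\mid s]$, which is given by (9).

Fix $B=[i,j]$ and the rank, and hence $a$. Let $t$ be the first site after $j$ labeled $\mathsf H$, or $n+1$ if there is none. In both measures, the pieces of smaller rank are determined by the labels on $[a,i-1]$ and the labels from $t$ onward. Fix these labels and $t$. If $a<i$, fix all the labels before $i$ as well. Apart from factors common to both, the two masses are products of the following factors.

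| Location | Interval of zeros | Piece |
|---|---|---|
| $i=1$ | $(1-\rho_1)z_1$ | $\rho_1$ |
| $i>1$, $a<i$ | $u_i(1-r_i)(1-\rho_i)z_i$ | $u_i(1-r_i)\rho_i$ |
| $i>1$, $a=i$ | $(1-\rho_{i-1})u_i(z_i-o_i)$ | $p_i$ |
| each $l$ with $i<l\le j$ | $u_lr_l$ | $u_lr_l$ |
| $j+1$, if $t>j+1$ | $u_{j+1}(1-r_{j+1})$ | $u_{j+1}(1-r_{j+1})$ |

In the last row, the factor $1-r_{j+1}$ comes from (9) for an interval of zeros. For a piece it comes from the condition $\omega_{j+1}\ne\mathsf C$. When $t=j+1$ it is absent from both. The entries agree in every row, by (12) and $\rho_i=(1-\rho_i)z_i$. This proves the claim.

*Step 4: monotonicity.* Take $f$ and $k$ from Lemma 2. Let $(x,k)$ and $(x',k')$ be outcomes with the same tag, where $B$ is an interval of zeros in the first and a piece in the second. Then
$$
x'-x=\eta^R(v_B+\xi),\qquad \|\xi\|_\infty\le C\eta.
$$
Subgradients are monotone, so $\langle k'-k,x'-x\rangle\ge0$. Hence
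$$
\langle k,v_B\rangle-C\eta\|k\|_1\le\langle k',v_B\rangle+C\eta\|k'\|_1.
$$
By (14), the two measures on outcomes can be coupled so that the tags match. Integrate the last inequality under this coupling, and use $\sum_Bb_B\le\sum_iU_i$ and $\mathbb E\|k\|^2\le n$. The two sums in (13) then contribute at most $O(\eta)$ to $\mathbb E\langle k,V^U\rangle$. The implied constant depends on $n$ and $U$, but not on $\eta$.

The first term of (13) contributes nothing. On the event $s_i=1$, the variable $X_i$ has no atoms given the other components. A convex function of one variable has more than one subgradient at only countably many points. So on this event $k_i$ is almost surely determined by $X$, and $\mathbb Es_ig_ik_i=0$.

Now (5) gives $I(X)\ge\mathbb E\Phi(V^U)-O(\eta)$. ∎

**Lemma 6.** For every regular chain on $n$ sites and every $\varepsilon>0$, there is a bounded $X$ with that support distribution and
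$$
I(X)\ge\sum_i\alpha(\rho_i)-C\sum_i\Delta_i^2-\varepsilon.
$$

*Proof.* For $\tau\ge0$ let $U_i(\tau)=c_i(\tau)(|g_i|-w_i+\tau)_+$, with $c_i(\tau)$ chosen so that the mean is $z_i$. Its tail is positive and log-concave. When $\tau=0$ at both sites, $1+\mathbb E\max(U_{i-1},U_i)=K_i$.

We show that increasing $\tau$ increases the overlap with a neighbor. Let $U'$ be the neighboring variable, with tail $G$, and let a dot denote $d/d\tau$. Then
$$
\frac{d}{d\tau}\mathbb E\min(U_i,U')=\mathbb E[G(U_i)\dot U_i],\qquad 
\dot U_i=1\{U_i>0\}\Big(c_i+\frac{\dot c_i}{c_i}U_i\Big).
$$
Here $\dot c_i<0$ and $\mathbb E\dot U_i=0$. Chebyshev's association inequality on $\{U_i>0\}$ shows that the derivative is strictly positive. It is continuous in all the parameters, so it is bounded below on compact sets.

As $\tau\to\infty$, $U_i(\tau)\to z_i$ in $L^1$, uniformly in $\rho_i\in[\kappa,1-\kappa]$. The right side of (11) then tends to $1-\max(\rho_{i-1},\rho_i)$. By regularity, this exceeds the middle term by at least $\kappa$. So (11) holds once both parameters reach some $\tau_*=\tau_*(\kappa)$.

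Choose $\tau_i=\min\{\tau_*,C\max(\Delta_i,\Delta_{i+1})\}$, with $\Delta_1=\Delta_{n+1}=0$. At an edge with $C\Delta_i\ge\tau_*$, we have just verified (11). At any other edge, the derivative bound gives $1+\mathbb E\max(U_{i-1},U_i)\le K_i-\Delta_i/\kappa$ when $C$ is large enough. This again implies (11).

It remains to bound the loss in $\mathbb E\Phi$. Write $T=(|g_i|-w_i)_+$ and $T'=w_iU_i(\tau_i)$. Since $\mathbb ET=\mathbb ET'$,
$$
\mathbb E(2|g_i|T-T^2)-\mathbb E(2|g_i|T'-T'^2)=\mathbb E(T-T')^2+2\mathbb E(w_i-|g_i|)_+T'.
$$
Both terms on the right are $O(\tau_i^2)$, because $|T-T'|\le C\tau_i(1+|g_i|)$ and the last integrand vanishes unless $0<w_i-|g_i|<\tau_i$. Now apply Lemma 5. ∎

## IV. Main results

### A. Threshold for independent blocks

**Theorem 1.** Let $X$ consist of independent blocks with distributions from a fixed finite list, each with finite second moments. Fix $\varepsilon>0$.

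(a) If $M\ge I(X)+\varepsilon N$, some block-separable regularizer reconstructs $X$ with probability tending to one.

(b) If $M\le I(X)-\varepsilon N$, every sequence of regularizers does so with probability tending to zero.

The same statements hold with $\sum_i\alpha(\rho_i)$ in place of $I(X)$ for independent components with arbitrary densities in $[\kappa,1-\kappa]$. Here the non-zero values may have any fixed, known, symmetric distribution with finite variance and no atoms.

*Proof.* For (a), add the minimizers of Lemma 2, and use (4) and the law of large numbers. Part (b) follows from Lemma 3.

Now let $X$ be one sparse component of density $\rho$. Replacing $f(x)$ by $(f(x)+f(-x))/2$ does not increase the objective defining $I$, so we may take $f$ even. Then $\partial f(0)=[-w,w]$ for some $w$. Almost surely on $X\ne0$, the set $\partial f(X)$ is one point of modulus at least $w$. By (2), $I(X)\ge\alpha(\rho)$, and a multiple of $|x|$ gives equality.

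For arbitrary densities, the w-ℓ₁ norm gives (a). For (b), round each $\rho_i$ independently and without bias to a neighboring point of a fine grid. Condition on the rounding, and use the continuity of $\alpha$. ∎

This gives a precise meaning to the interpretation of $\alpha(\rho)$ proposed in [2].

### B. The critical correlation

**Theorem 2.** There are constants $c,C>0$, depending only on $\kappa$, such that the following holds for regular Markov supports and every fixed $\varepsilon>0$.

(a) If $M\ge\sum_i\alpha(\rho_i)-c\sum_i\Delta_i^2+\varepsilon N$, then $P_e(f)\to0$ for
$$
f(x)=\sum_iw_i|x_i|+\frac{w_*^2}{2}\sum_{i\ge2}\Delta_i\max\Big(\frac{|x_{i-1}|}{w_{i-1}},\frac{|x_i|}{w_i}\Big),\qquad w_*=\min_iw_i. \tag{15}
$$

(b) If $M\le\sum_i\alpha(\rho_i)-C\sum_i\Delta_i^2-\varepsilon N$, then $P_e(f)\to1$ for every sequence of regularizers.

In particular, $\sum_i\alpha(\rho_i)$ is the optimal convex threshold up to $o(N)$ if and only if $\sum_i\Delta_i^2=o(N)$.

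The added penalty in (15) is of the kind studied in [7], [8]. With it, (1) remains a linear program.

*Proof of (a).* Put $t_i=w_*^2\Delta_i/2$. With $V$ as in (6), the vector $g-V$ is a subgradient of the first sum in (15). For the $i$-th maximum, choose a subgradient $k^{(i)}$ whose only non-zero entry is $\pm1/w_l$, at a site $l\in\{i-1,i\}$, as follows.

- If $(x_{i-1},x_i)\ne0$, let $l$ attain the maximum and use the sign of $x_l$. Then $\mathbb E_g\langle V,k^{(i)}\rangle=-1$.
- Otherwise let $l$ maximize $|V_l|/w_l$ and use the sign of $V_l$. Then $\mathbb E_g\langle V,k^{(i)}\rangle=K_i-1$.

Each site belongs to at most two edges, so (4) gives
$$
d(f,x)\le\mathbb E_g\|V\|^2-2\sum_it_i\big(K_i1\{s_{i-1}=s_i=0\}-1\big)+\frac2{w_*^2}\sum_it_i^2.
$$
The right side depends on $x$ only through $s$. Its mean is $\sum_i\alpha(\rho_i)-\frac12w_*^2\sum_i\Delta_i^2$. Its variance is $O(N)$, because transition probabilities of at least $\kappa$ make correlations decay geometrically. The claim follows from [12].

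*Proof of (b).* For the distribution $\mu$ of a regular chain, write $J(\mu)=\sum\alpha(\rho_i)-C\sum\Delta_i^2$, with $C$ from Lemma 6. Fix a small $\theta>0$. By geometric mixing, there is $\ell$ such that
$$
\mathbb P(s_j=b\mid s_1,\dots,s_i)\ge(1-\theta)\mathbb P(s_j=b)\qquad\text{for }j-i\ge\ell,\ b\in\{0,1\}.
$$
Divide the sites into blocks of length $n\ge\ell/\theta$, separated by gaps of length $\ell$.

The regular distributions on $n$ sites form a compact set, and each has full support. So there is a finite list of them such that every regular $\mu$ has a listed $\mu'$ with $\mu\ge(1-\theta)\mu'$ and $|J(\mu)-J(\mu')|\le\theta$. For each listed $\mu'$, fix a source from Lemma 6 with error $\theta$.

Given the chain up to the end of the preceding block, the distribution of a block dominates $(1-\theta)^2\mu'$. We may therefore generate the chain block by block.

1. Toss an independent coin with success probability $(1-\theta)^2$.
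2. On success, draw the block and its amplitudes from the listed source, independently of the past.
3. On failure, draw the support of the block from the residual distribution.
4. Fill the preceding gap from its conditional distribution.

Let $\tilde X$ consist of the successful blocks, with zeros elsewhere. Give every other site of the support the value $\eta$ from Lemma 3, and call the result $X$. Its support has exactly the required distribution, and $\|X-\tilde X\|\le\eta\sqrt N$.

Conditionally on the coins, the blocks of $\tilde X$ are independent. With probability tending to one over the coins,
$$
I(\tilde X)\ge\sum_i\alpha(\rho_i)-C\sum_i\Delta_i^2-O(\theta)N.
$$
For small $\theta$, Lemma 3 with tolerance $\theta$ shows that every regularizer fails on $X$ with probability at least $1-\theta-o(1)$. This is a lower bound on $P_e(f)$, and $\theta$ is arbitrary. ∎

### C. Weak dependence on any graph

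The amplitudes in Lemma 5 depend on the support and span many scales. The next result uses independent amplitudes of nearly equal size, and it allows correlations of either sign.

For a function $F$ on $\{0,1\}^N$, let $D_jF$ be its value at $s_j=1$ minus its value at $s_j=0$. Put $\pi_i=\mathbb P(s_i=1\mid s_l,\ l\ne i)$. Dobrushin's influence matrix has entries $\Lambda_{ij}=\|D_j\pi_i\|_\infty$.

**Theorem 3.** There is $c_0=c_0(\kappa)>0$ with the following property. Suppose that $\pi_i\in[\kappa,1-\kappa]$ always, and that all row and column sums of $\Lambda$ are at most $c_0$. Fix $\varepsilon>0$.

(a) If $M\ge\sum_i\alpha(\rho_i)+\varepsilon N$, the w-ℓ₁ norm has $P_e\to0$.

(b) There is $\eta=\eta(\varepsilon,\kappa)>0$ such that, if the non-zero values are independent and uniform on $\pm[1,1+\eta]$ and $M\le\sum_i\alpha(\rho_i)-\varepsilon N$, every regularizer succeeds with probability at most $\varepsilon+o(1)$.

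*Proof.* *Step 1: the support distribution.* We use Glauber dynamics, as in [18], [19]. Its generator is $\mathcal LF=\sum_l(\pi_l-s_l)D_lF$. By the product rule,
$$
D_j\mathcal LF=-D_jF+\sum_{l\ne j}\Big[(\pi_l|_{s_j=1}-s_l)D_lD_jF+(D_j\pi_l)\,D_lF|_{s_j=0}\Big].
$$
The first term in brackets is non-positive at a maximum of $D_jF$ and non-negative at a minimum. Hence
$$
\|D_jF\|_\infty\le\|D_j\mathcal LF\|_\infty+\sum_l\|D_lF\|_\infty\Lambda_{lj}. \tag{16}
$$
Take $c_0\le1/2$. Applying (16) to an eigenfunction and summing over $j$ shows that the spectral gap is at least $1/2$.

Next solve $-\mathcal L\phi_i=s_i-\rho_i$. Then (16) gives $\|D_j\phi_i\|_\infty\le\Gamma_{ij}$, where $\Gamma=\sum_{m\ge0}\Lambda^m$. By reversibility, every function $F$ satisfies
$$
|\operatorname{Cov}(s_i,F)|=\Big|\sum_j\mathbb E\,\pi_j(1-\pi_j)D_j\phi_i\,D_jF\Big|\le\sum_j\Gamma_{ij}\mathbb E|D_jF|. \tag{17}
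$$
The off-diagonal row and column sums of $\Gamma$ are at most $2c_0$.

For $V$ as in (6), the spectral gap shows that $\mathbb E_g\|V\|^2$ and $\mathbb E_g\Phi(V)$ have variance $O(N)$. This proves (a). The gap also gives $\operatorname{Var}h(X)\le C$ for convex 1-Lipschitz $h$ when $\eta\le1$: argue as in (8), first for the support and then for the amplitudes.

By Lemma 1, it remains to find $\delta>0$ such that
$$
\mathbb Eh(X+\delta V)-\mathbb Eh(X)\le C\eta\delta\sqrt N.
$$
We may assume $h$ is smooth. Put $k=\nabla h(X+\delta V)$ and $a_i=(\mathbb Ek_i^2)^{1/2}$, so that $\sum_ia_i\le\sqrt N$. By convexity, it suffices to prove $\mathbb E\langle k,V\rangle\le C\eta\sum_ia_i$.

*Step 2: first differences.* Take independent uniform signs $\sigma_i$, uniform $\zeta_i\in[0,1]$, and standard normal $g_i',g_i''$. Set $X_i=s_i\sigma_i(1+\eta\zeta_i)$. Set $g_i=g_i'$ if $s_i=1$, and $g_i=\sigma_i|g_i''|$ otherwise. This gives the correct joint distribution of $(X,g)$. With $T_i=(|g_i''|-w_i)_+$,
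$$
V_i=s_ig_i'+\sigma_iv_i,\qquad v_i=(1-s_i)T_i-s_iw_i.
$$
With the other variables fixed, write $F(s)=h(X+\delta V)$, and let $\bar F(s)$ be its average over those variables. Changing $s_i$ from $0$ to $1$ changes component $i$ of $X+\delta V$ by an amount $d_i$. For $\delta\le\eta$ we have $\|d_i-\sigma_i\|_{L^4}\le C\eta$.

Let $s^i$ be $s$ with site $i$ flipped. By convexity,
$$
e_i:=F(s^i)-F(s)-(1-2s_i)d_ik_i\ge0.
$$
Thus $v_id_ik_i=v_iD_iF-|v_i|e_i$. Put $m_i=\mathbb E|v_i|e_i$.

On $s_i=1$, the gradient depends on $(\zeta_i,g_i')$ only through $\sigma_i\eta\zeta_i+\delta g_i'$. The conditional mean of $g_i'$, given this sum and $\sigma_i$, tends to zero in $L^2$ as $\delta/\eta\to0$. Indeed, it tends to zero uniformly while the sum stays in a compact subset of the interior of $\sigma_i[0,\eta]$, and conditional means of $g_i'$ are uniformly square integrable. Fix $\delta$ so small that $|\mathbb Es_ig_i'k_i|\le\eta a_i$. Then
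$$
\mathbb Ek_iV_i\le\mathbb Ev_iD_iF-m_i+C\eta a_i.
$$

We use the following estimate twice. Replacing $T_i$ by $T_i'$ changes $F$ by at most $\delta|T_i-T_i'|(|k_i|+|k_i'|)$, where $k_i'$ is the new partial derivative. Overwriting one or two sites of $s$ produces a distribution with density at most $\kappa^{-2}$ relative to that of $s$. Conditioning $T_i$ or $T_j$ to be at least $1$ also changes densities by a bounded factor. After any of these operations, the mean absolute change in $F$ is still $O(\delta a_i)$, even with an extra factor $|v_i|$.

First replace $T_i$ inside $D_iF$ by an independent copy. By (3), $\mathbb E[v_i\mid s]=w_i(\rho_i-s_i)/(1-\rho_i)$. Using (17) and $D_iD_i=0$, we obtain
$$
\mathbb Ek_iV_i\le C\sum_{j\ne i}\Gamma_{ij}\mathbb E|D_iD_j\bar F|-m_i+C\eta a_i. \tag{18}
$$

*Step 3: second differences.* Convexity for the simultaneous flip of two distinct sites gives
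$$
(1-2s_i)(1-2s_j)D_iD_jF\ge-e_i-e_j.
$$
Average this with $s$ fixed, conditionally on $T_i,T_j\ge1$. That event has probability at least $c$, and on it $|v_i|,|v_j|\ge c$. By the estimate above, the conditional average of $D_iD_jF$ differs from $D_iD_j\bar F$ by $O(\delta a_i+\delta a_j)$ in $L^1$.

The function $D_iD_j\bar F$ does not depend on $s_i$. Given the other sites, the sign $1-2s_i$ takes each value with probability at least $\kappa$. The one-sided bound therefore controls the absolute value:
$$
\mathbb E|D_iD_j\bar F|\le C(m_i+m_j+\delta a_i+\delta a_j).
$$
Substituting in (18) and summing over $i$ gives
$$
\mathbb E\langle k,V\rangle\le(Cc_0-1)\sum_im_i+C\eta\sum_ia_i.
$$
Choosing $c_0\le1/C$ completes the proof. ∎

## V. A stationary example

### A. Setting

Let the support be a stationary chain with density $\rho$ and neighbor correlation $\lambda\in[0,1)$. Then $\mathbb P(s_{i-1}=s_i=0)=(1-\rho)^2+\lambda\rho(1-\rho)$. All the weights equal one number $w$, so w-ℓ₁ minimization is ordinary ℓ₁ minimization. With $\mathcal Q$ the standard normal tail, put
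$$
r=\frac{\int_w^\infty(2\mathcal Q(t))^2\,dt}{\int_w^\infty2\mathcal Q(t)\,dt}.
$$

### B. The large-system limit

Here $K_i=1+(2-r)\rho/(1-\rho)$ and $\Delta_i=K_i\rho(1-\rho)(\lambda-\lambda_c)_+$, where
$$
\lambda_c=\frac{r+\rho(1-r)}{1+\rho(1-r)}. \tag{19}
$$
By Theorem 2, the best compression rate of any convex program is exactly $\alpha(\rho)$ for $0\le\lambda\le\lambda_c$. For $\lambda>\lambda_c$ it is strictly smaller, and the gain near $\lambda_c$ is of order $(\lambda-\lambda_c)^2$.

Formula (19) gives $\lambda_c\approx0.21$ at $\rho=0.1$ and $\lambda_c\approx0.52$ at $\rho=0.5$. As $\rho\to0$, we have $\lambda_c\sim\rho\log(1/\rho)$. As $\rho\to1$, we have $r\to2-\sqrt2$ and $\lambda_c\to1/\sqrt2$.

### C. Independent amplitudes

For small $\rho$, nearly the whole subcritical range is already reached by independent amplitudes.

**Proposition 1.** The conclusion of Theorem 3(b), with $\eta$ depending on $\varepsilon,\rho,\lambda$, holds for the stationary chain whenever
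$$
0\le\lambda<\lambda':=\frac{r(1-\rho)}{1-r\rho}.
$$
Moreover, $\lambda'/\lambda_c\to1$ as $\rho\to0$.

*Proof.* Generate the chain with correlation $\lambda'$ on $n$ sites as follows. Cut each edge with probability $1-\lambda'$, and give each resulting interval a common Bernoulli($\rho$) value. Given $s$, the edges between two zeros are uncut independently, each with probability $\lambda'/(\lambda'+(1-\lambda')(1-\rho))=r$.

Take $U_i=(|g_i|-w)_+/w$. For an interval $B$ of zeros, (9) says that $\mathbb E[b_B\mid s]$ is $\rho/(1-\rho)$ times the conditional probability that $B$ is one of the cut intervals.

Call the non-zero cut intervals pieces. Tag $B$ by $B$ itself, by $v_B$, and by $X$ with $B$ set to zero. The two measures in (14) are then equal. Outcomes with equal tags satisfy $x'-x=v_B/w+O(\eta)$, so Step 4 of Lemma 5 gives $I(X)\ge n\alpha(\rho)-O(\eta)$.

A chain with $\lambda<\lambda'$ splits into independent chains of correlation $\lambda'$, by cutting each edge with probability $1-\lambda/\lambda'$. Condition on the cuts and on the source within stretches longer than $n$. For large $n$, these stretches contain an arbitrarily small fraction of the sites, and Lemma 3 applies.

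The last claim follows from (19) and $r\sim\mathcal Q(w)\sim\rho\log(1/\rho)$. ∎

## VI. Conclusion

The threshold $\sum_i\alpha(\rho_i)$ was derived in [2] for weighted ℓ₁ norms and independent components. We have shown that it is the limit of all convex regularizers, and that it remains so under dependence of positive strength. For regular Markov supports, it can be lowered only when the two-site version of the optimal weight equation is exceeded along the chain. A linear program then obtains a constant fraction of the largest possible gain.

Our results concern noiseless Gaussian measurements and regularizers chosen independently of the matrix. We have not found the exact threshold above the critical correlation. The exact critical value also remains open for negative correlations, for graphs other than paths, and for amplitudes required to be independent and identically distributed.
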